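# Universal Simulation of Sources with Infinite Memory: The Threshold Between Copying and Originality

Claude

*Autonomous unpublished manuscript*

***Abstract*— A universal simulator receives $N$ symbols from an unknown source and emits $n$ symbols with nearly the same law and with as little dependence on its input as possible. For Markov sources, the mutual information between input and output can be kept logarithmic in $n$. We determine its optimal order of growth for sources with infinite memory, whose conditional probabilities are bounded away from zero and depend on the past beyond lag $k$ by $O(e^{-\beta k/2})$. Let $H$ be the entropy rate and $N=n^{\lambda+o(1)}\ge n$. If $\lambda<H/\beta$, every simulator with variational error $\delta<1$ is forced to copy. With probability $1-\delta-o(1)$ its output consists of at most $n^{1-c}$ verbatim pieces of the training sequence, and the optimal mutual information is $(1-\delta+o(1))Hn$. If $\lambda>H/\beta$, the optimum drops to $n^{\gamma+o(1)}$, where $\gamma<1$ is an explicit functional of the Rényi entropy rates. One simulator attains this exponent for all sources at once. The converses are locally minimax, and hold at each individual source when $N=n$.**

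## I. Introduction

In universal simulation, as formulated by Merhav and Weinberger [1], a training sequence $X=X^N$ from an unknown source $P$ is mapped, with the help of random bits, to a sequence $Y=Y^n$, $n\le N$. We consider the following version of their two requirements.

C1. The law of $Y$ is within variational distance $\delta+o(1)$ of the $n$-th marginal of $P$, for all sources under consideration.

C2. Subject to C1, the mutual information $I(X;Y)$ is as small as possible.

Copying a prefix of $X$ satisfies C1 at the price $I(X;Y)\approx nH$, where $H$ is the entropy rate. The basic question is when one can do better, and by how much.

For parametric families with a type structure, exact preservation of the law and $N=n$, the optimum is about $\frac12\log n$ per parameter [1]. Martín, Merhav, Seroussi and Weinberger [2] attain this value for Markov sources of unknown order, with an exponentially small error. The value equals the redundancy of universal coding, which suggests that simulation is as easy as compression. For sources with unbounded memory, the schemes of [2] and of Seroussi [3] guarantee only that the frequencies of words of fixed length are approximately preserved. This is much weaker than C1.

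In this paper we treat C1 and C2 for sources whose memory is infinite but fades at the exponential rate $\beta/2$. With $N=n^{\lambda+o(1)}$, there are three regimes.

| Training length | Optimal $I(X;Y)$ |
|---|---|
| $1\le\lambda<H/\beta$ | $(1-\delta+o(1))Hn$, and $Y$ must be a collage of $X$ |
| $H/\beta<\lambda<\lambda^*$ | $n^{\gamma+o(1)}$, with $0<\gamma<1$ |
| $\lambda\ge\lambda^*$ | at most $n^{o(1)}$ |

The exponent $\gamma$ and the threshold $\lambda^*$ are given in Section II, and neither depends on $\delta\in[0,1)$. For the uniform memoryless source, $\gamma=1+H/\beta-\lambda$ in the middle regime.

Thus the analogy with compression fails. Over an alphabet of size $\alpha$, a universal Markov code of order $k$ has redundancy $O(\alpha^k\log n+ne^{-\beta k})$ on these sources, which can be made sublinear for every $\beta>0$. Simulation with $N=n$, in contrast, cannot improve on copying, to first order, once $H>\beta$. We also show that the double universality of [2] has no extension to these classes. A simulator that is consistent for each of their sources, even without uniformity, pays polynomial mutual information on a dense set of Markov sources.

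Our scheme uses context trees [4] and their type classes [5]. For long training sequences it is a variant of Shannon's method of continuing a text from another occurrence of the current context [6]. That method underlies exemplar-based texture synthesis [7], for which consistency is known [8] and verbatim copying is a familiar artifact [9].

The converses use the idea of fingerprinting [10], [11]: the source is perturbed by hidden signs, and the output is correlated with what the input reveals about them. The indistinguishability of such random perturbations from the original source is a standard device in minimax testing [12]. For independent samples, lower bounds on memorized information appear in [13], [14]. The closest converse is that of Bi et al. [15], who study one output drawn from i.i.d. data. They use a posterior test to price its novelty, and show that repeated training values can pay for novel outputs. In our problem the output is a whole trajectory, and the corresponding possibility must be excluded by perturbing many context lengths together.

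Section II fixes the model and collects elementary facts. Section III constructs the simulator. Section IV proves that its exponent is optimal, and Section V proves the copying theorem.

## II. Preliminaries

The alphabet is $\mathcal A=\{0,\dots,\alpha-1\}$, $\alpha\ge2$, and logarithms are natural. We write $x_i^j=x_i\cdots x_j$ and $x^j=x_1^j$. The number of occurrences of a word $w$ in $x$ is $n_x(w)$. A source $P$ is a probability measure on $\mathcal A^\infty$, with marginals $P^n$. The probability that it emits $w$ after the initial word $x$ is $P(w|x)$.

For a function $f(a|x)$ of a symbol and a word, put
$$[f]_\beta=\sup_{a,x,x',s}e^{\beta|s|/2}\,|f(a|xs)-f(a|x's)|,\qquad \|f\|_\beta=\sup|f|+[f]_\beta ,$$
where the words may be empty. Let $\mathcal P_{\beta,L}$ be the set of sources with $P(a|x)\ge1/L$ and $[P]_\beta\le L$, and let $\mathcal P_\beta=\bigcup_L\mathcal P_{\beta,L}$. For every $\beta>0$, this class contains all Markov sources with positive initial and transition probabilities.

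Throughout, $N=N(n)\ge n$ and $\log N/\log n\to\lambda\in[1,\infty)$. A *simulator* is a sequence of channels from $\mathcal A^N$ to $\mathcal A^n$. Under the source $P$, its output law is $Q_P$ and its mutual information is $I_P$. Let $d$ denote variational distance, with values in $[0,1]$. A simulator is *$\delta$-accurate* on a set $\mathcal P$ if
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}d(Q_P,P^n)\le\delta .$$
It is $\delta$-accurate *near $P$* if it is $\delta$-accurate on some $\|\cdot\|_\beta$-ball around $P$.

We put $\ell=\log n$. The letters $C$ and $c$ denote positive constants that may change from line to line, and $\tilde O$ hides powers of $\ell$. An event has *high* probability if it fails with probability $o(1)$, and *overwhelming* probability if it fails with probability $n^{-\omega(1)}$. We use Pinsker's inequality, the bound $D\le\chi^2$, and the data processing inequality in the form
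$$D(\mu\|\nu)\ge\mu(E)\log\frac1{\nu(E)}-\log2 .\tag{1}$$

*Lemma 1:* The following hold uniformly over $P\in\mathcal P_{\beta,L}$.

(a) $|\log P(w|xs)-\log P(w|x's)|\le Ce^{-\beta|s|/2}$. In particular, $P(w)/C\le P(w|x)\le CP(w)$.

(b) The laws of the continuations of any two words, with the first $t$ symbols discarded, are within variational distance $Ce^{-c\sqrt t}$.

(c) Let $1\le|w|=O(\ell)$. Given any past, with overwhelming probability $w$ occurs at most $\ell^4\max\{1,tP(w)\}$ times in the next $t$ symbols.

(d) Two distinct windows of length $k$ carry the same word with probability at most $(1-1/L)^k$.

*Proof.* In Part (a), the $i$-th symbol of $w$ contributes at most $L^2e^{-\beta(|s|+i-1)/2}$.

For Part (b), let $d_t$ be the largest distance in question, which is nonincreasing in $t$. By Part (a), the first $j$ symbols can be coupled to agree with probability at least $1/C$, and then the remaining futures are within distance $Ce^{-\beta j/2}$. Hence $d_{t+j}\le(1-1/C)d_t+Ce^{-\beta j/2}$. Iterating $j$ times gives $d_{j^2}\le Ce^{-cj}$.

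For Part (c), group the positions by their residue modulo $|w|$. The count in each group is dominated by a binomial variable with mean at most $Cb$, where $b=\max\{1,tP(w)\}$. It exceeds $\ell^2b$ with probability at most $(eC/\ell^2)^{\ell^2b}$.

In Part (d), each symbol of the later window must equal a specified earlier symbol. □

For $P\in\mathcal P_\beta$, let $Z_k(q)=\sum_{|w|=k}P(w)^q$ and $\psi(q)=\lim_k k^{-1}\log Z_k(q)$. Thus $\psi(q)/(1-q)$ is the Rényi entropy rate of order $q$.

*Lemma 2:*

(a) For fixed $q$, the ratio $Z_k(q)/e^{k\psi(q)}$ is bounded away from $0$ and $\infty$. The function $\psi$ is convex, strictly decreasing and differentiable, with $\psi(0)=\log\alpha$, $\psi(1)=0$ and $\psi'(1)=-H$.

(b) Let $\phi=-\psi'(q)$ and $f=\psi(q)+q\phi$. There are sets $\mathcal W_k\subseteq\mathcal A^k$ of size $e^{kf+o(k)}$ on which $P(w)=e^{-k\phi+o(k)}$ uniformly.

*Proof.* By Lemma 1(a), $Z_{k+j}/(Z_kZ_j)$ is bounded away from $0$ and $\infty$. The first claim follows from Fekete's lemma applied in both directions. Convexity is inherited from $\log Z_k$, and strict monotonicity follows from $P(w)\le(1-1/L)^{|w|}$.

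The limit $p(u)=\lim_kP(u_0|u_{-k}^{-1})$ is a positive Hölder function on the one-sided full shift. Up to bounded factors, $P(w)$ is the product of its values along $w$. So $\psi(q)$ is the topological pressure of $q\log p$. By Ruelle's theorem, pressure on a full shift is real analytic on spaces of Hölder potentials [16, Ch. 5], which gives differentiability. The convex functions $k^{-1}\log Z_k$ have derivative $-H(X^k)/k$ at $1$, so $\psi'(1)=-H$.

For Part (b), draw $w$ with probability $P(w)^q/Z_k(q)$. Chernoff's bound and differentiability at $q$ show that $-k^{-1}\log P(w)\to\phi$ in probability. Take $\mathcal W_k$ to be the corresponding typical set. □

Let $q_0\in(0,1)$ be the unique solution of $\psi(q_0)=\beta q_0$. (An equation of this form also determines quantization dimensions [17].) Define
$$G(q)=\frac{1-\lambda(1-q)}{1-\psi(q)/\beta},\qquad \gamma(P)=\max\Big\{0,\ \min_{q_0\le q\le1}G(q)\Big\}.\tag{2}$$
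The denominator is positive on $[q_0,1]$, and $G(1)=1$. For $q<1$, we have $G(q)<1$ exactly when $\psi(q)/(1-q)<\lambda\beta$, and this Rényi rate decreases to $H$ as $q\uparrow1$. Therefore
$$\gamma<1\iff\lambda>H/\beta,\qquad\qquad\gamma=0\iff\lambda\ge\lambda^*:=\frac1{1-q_0}.$$

## III. The simulation scheme

*Theorem 1 (Direct):* For every $\beta>0$ there is a simulator with the following properties.

(a) It is $0$-accurate on $\mathcal P_{\beta,L}$ for every $L$.

(b) If $P_*\in\mathcal P_\beta$ and $\|P_n-P_*\|_\beta\to0$, then $I_{P_n}\le n^{\gamma(P_*)+o(1)}$.

The scheme balances two quantities. Predicting a symbol from a context $s$ causes a divergence of order $e^{-\beta|s|}$. Taking the symbol from one of the roughly $NP(s)$ occurrences of $s$ in $X$ reveals information of order $1/\max\{1,NP(s)\}$. We choose a context tree accordingly, from a short initial segment of $X$. In this section, $P\in\mathcal P_{\beta,L}$ is the actual source, which may depend on $n$.

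Put
$$K=\lceil2\ell/\beta\rceil,\qquad j=\lceil\log\log\ell\rceil,\qquad g=n^{1/j},\qquad m=\lceil\ell^3\rceil,\qquad m'=m+K .$$
The slack factor $g$ is $n^{o(1)}$ and eventually exceeds every power of $\ell$. Call $X^m$ the *pilot*. For $s\in\mathcal A^j$, let $\hat p(a|s)$ be the conditional frequencies in the pilot, with one added to each count. Set
$$\hat P(w)=\prod_{i=j+1}^{|w|}\hat p(w_i|w_{i-j}^{i-1}),\qquad \rho(w)=\frac1{\max\{1,N\hat P(w)\}} .$$

Given $\Gamma\ge1$, call $w$ *internal* if $|w|<K$ and $\Gamma e^{-\beta|w|}\ge\rho(w)$. Deleting the first or last symbol of an internal word leaves an internal word. For $|y|\ge K$, let $s(y)$ be the shortest suffix of $y$ that is not internal, and let $S$ be the set of these *leaves*. Since $s(y)a$ cannot be internal,
$$s(ya)\text{ is a suffix of }s(y)a.\tag{3}$$
Define
$$\mathrm{Err}=n\sum_{s\in S}\hat P(s)e^{-\beta|s|},\qquad \mathrm{Cost}=n\sum_{s\in S}\hat P(s)\rho(s).$$
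The simulator uses the least $\Gamma\in\{1,2,4,\dots\}$ for which $\mathrm{Err}\le g^{-2}$. Such a value exists for large $n$, because the leaves of length $K$ contribute at most $\alpha^j/n$ to $\mathrm{Err}$.

Call the pilot *good* if $\hat p\ge1/(2L)$ and $g^{-1}\le\hat P(w)/P(w)\le g$ for all $|w|\le K$.

*Lemma 3:*

(a) The pilot is good with overwhelming probability.

(b) If $P=P_n$ is as in Theorem 1(b), then $\mathrm{Cost}\le n^{\gamma(P_*)+o(1)}$ uniformly over good pilots.

(c) Condition on a good pilot. Let $Q'$ be a law on $\mathcal A^n$ that agrees with $P$ up to time $m'$. Suppose that for $t\ge m'$, $Q'(\cdot|y^t)$ is a mixture over $x$ of the laws $P(\cdot|x\,s(y^t))$. Then $d(P^n,Q')\le Cg^{-1/2}$.

*Proof.* Each $s\in\mathcal A^j$ has conditional probability at least $L^{-j}=\ell^{-o(1)}$. With overwhelming probability it therefore occurs at least $\ell^{5/2}$ times in the pilot. By Azuma's inequality, with overwhelming probability the count of each $sa$ is within $\ell^{9/4}$ of the sum of its conditional probabilities. Hence
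$$\hat p(a|s)/P(a|xs)=1+O(\ell^{-1/4}+e^{-\beta j/2})\quad\text{for all }x.$$
It follows that $|\log(\hat P(w)/P(w))|=o(\ell/j)$ for $|w|\le K$, which proves Part (a).

For Part (b), let
$$F_\Gamma=n\sum_{|w|\le K}\hat P(w)\min\{\rho(w),\Gamma e^{-\beta|w|}\}.$$
A leaf shorter than $K$ satisfies $\Gamma e^{-\beta|s|}<\rho(s)$. Every leaf becomes internal when its first symbol is deleted, so $\rho(s)\le C\Gamma e^{-\beta|s|}$. Thus the tree with parameter $\Gamma$ satisfies
$$\mathrm{Err}\le F_\Gamma/\Gamma+\alpha^j/n,\qquad \mathrm{Cost}\le CF_\Gamma .$$

Let $q$ attain the minimum in (2) for $P_*$, and put $\theta=\psi(q)/\beta$. Then $0\le\theta\le q$ and $\theta<1$. A minimum is at most any weighted geometric mean, so
$$\begin{aligned}F_\Gamma&=\frac nN\sum_{|w|\le K}\min\{1,\ N\hat P(w),\ N\hat P(w)\Gamma e^{-\beta|w|}\}\\&\le\frac nN\sum_{|w|\le K}(N\hat P(w))^q(\Gamma e^{-\beta|w|})^\theta\ \le\ n^{(1-\theta)\gamma+o(1)}\,\Gamma^\theta .\end{aligned}$$
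The last step uses $\hat P(w)=P_*(w)n^{o(1)}$, Lemma 2(a) and (2).

Fix $\epsilon>0$ and take a power of two $\Gamma^*\in[n^{\gamma+\epsilon},2n^{\gamma+\epsilon})$. Its tree has polynomially small $\mathrm{Err}$. The chosen $\Gamma$ is therefore at most $\Gamma^*$, and $\mathrm{Cost}\le CF_{\Gamma^*}\le n^{\gamma+\epsilon+o(1)}$.

For Part (c), the chain rule, the $\chi^2$ bound and Lemma 1(a) give
$$D(P^n\|Q')\le C\sum_{t=m'}^{n-1}\mathbf E\,e^{-\beta|s(X^t)|}\le Cg\,\mathrm{Err}\le C/g .\qquad\square$$

*Proof of Theorem 1.* Bad pilots contribute $o(1)$ both to the variational distance and to the mutual information. Revealing $X^{m'}$ costs $O(\ell^3)$. We therefore condition on a good pilot.

*The case $\lambda=1$.* Two $n$-tuples are in the same class if they have the same first $m'$ symbols and, for each $(s,a)$, the same number of times $t\ge m'$ with $(s(y^t),y_{t+1})=(s,a)$. The simulator draws $Y$ uniformly from the class of $X^n$.

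The law with $Q'(a|y^t)=P(a|s(y^t))$ for $t\ge m'$ is constant on classes, so the simulator preserves it. Hence the error is at most $2d(P^n,Q')$, which vanishes by Lemma 3(c).

The mutual information is at most the entropy of the class. Apart from its prefix, the class can be described with $O(\ell)$ nats for each leaf that occurs. The expected number of such leaves is at most
$$\sum_s\min\{1,CnP(s)\}\le Cg(N/n)\,\mathrm{Cost}.$$
Since $N/n=n^{o(1)}$, Lemma 3(b) completes this case.

*The case $\lambda>1$.* Call a leaf *common* if $N\hat P(s)\ge g^4$, and *rare* otherwise. If $\sum_{s\text{ rare}}\hat P(s)>g^{-2}$, the simulator outputs $X^n$. This is exact, and it costs at most $n\log\alpha\le g^6\,\mathrm{Cost}\cdot\log\alpha$. Assume from now on that the sum is at most $g^{-2}$.

Let $J=\lceil\ell^4\rceil$. Cut $X$ into a *head* of length $2J$, followed by alternating gaps and blocks of length $J$. For a common leaf $s$, put $\nu_s=\lfloor N\hat P(s)/g^2\rfloor$. The *pool* of $s$ consists of the first $2\nu_s$ blocks whose first $K$ symbols end with $s$, with those $K$ symbols removed. If some pool cannot be filled, the simulator outputs zeros.

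By Lemma 1(b), up to variational distance $n^{-\omega(1)}$ the blocks are i.i.d. and independent of the head. The expected number of blocks eligible for $s$ is then at least $NP(s)/(CJ)\ge4\nu_s$, so all pools are filled with overwhelming probability. A change of $n^{-\omega(1)}$ in the input law changes the mutual information with an $\mathcal A^n$-valued output by $o(1)$. We may thus assume that the head and the pools are independent, and that each pool has i.i.d. entries. In an entry of the pool of $s$, the symbol following a prefix $v$ is distributed according to a mixture of the laws $P(\cdot|xsv)$.

The simulator starts by copying the head. At each time $t\ge m'$, having produced $y^t$, it proceeds as follows.

a. If $s(y^t)$ is common, it draws a uniformly random unused entry from that pool and outputs its first symbol.

b. If $s(y^t)$ is rare, it outputs the next symbol of the entry (or head) that it is currently reading.

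Before each step it checks the list $s(y^{m'}),\dots,s(y^t)$. It aborts, completing the output with zeros, in any of three cases:

1. Some common leaf $s$ appears more than $\nu_s$ times.
2. The last $\lfloor J/2\rfloor$ leaves are all rare.
3. The sum of $\rho$ over the list exceeds $g^2\,\mathrm{Cost}$.

These conditions depend only on $y^t$. They ensure that no entry runs out and that at least half of each pool stays unused.

A sample of $P$ meets one of the conditions with probability $o(1)$. For the first, use Lemma 1(c) and $N/n\ge n^c$. For the second, given any past, the leaf reached $K$ steps later is rare with probability at most $C/g\le1/2$. For the third, the expected sum is at most $Cg\,\mathrm{Cost}$.

Let $Q'$ follow the law of the simulator until it aborts, and follow $P$ afterwards. The output reveals only symbols that have been read, so unread symbols keep their conditional laws. By (3), $Q'$ satisfies the hypothesis of Lemma 3(c). The output law is within $Q'(\text{abort})\le P(\text{abort})+d(P^n,Q')$ of $Q'$, and Part (a) follows.

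Finally, expand the mutual information by the chain rule over the output symbols. A step at a rare leaf $s$ contributes at most $\log\alpha\le g^4\rho(s)\log\alpha$. At a common leaf, we may also reveal the indices of all earlier draws. The first symbols of the unused entries are then i.i.d. with some law $\pi_s$, and the output is drawn from their empirical law $\hat\pi$. This step contributes at most
$$\mathbf E\,\chi^2(\hat\pi\|\pi_s)\le\alpha/\nu_s\le Cg^2\rho(s).$$
Steps after an abort contribute nothing. By the third abort condition, the total is at most $Cg^6\,\mathrm{Cost}$, and Lemma 3(b) gives Part (b). □

## IV. Optimality of the exponent

*Theorem 2 (Converse):* Let $P\in\mathcal P_\beta$, $\gamma(P)>0$ and $\delta<1$. For every simulator that is $\delta$-accurate near $P$, there are sources $P_n$ with $\|P_n-P\|_\beta\to0$ and
$$I_{P_n}\ge n^{\gamma(P)-o(1)}.$$
If $\lambda=1$, one can take $P_n=P$.

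For $N=n$ there are thus no exceptional sources. A simulator cannot lower the exponent even at one memoryless source chosen in advance.

We first describe a construction shared by Theorems 2 and 3. Let $\sigma$ be uniform on $\{-1,1\}^{\mathcal U}$, where $\mathcal U$ is a finite set. Let $h(xa)\in\mathbb R^{\mathcal U}$ satisfy $\sum_aP(a|x)h(xa)=0$, and define
$$P_\sigma(a|x)=P(a|x)\big(1+\tau\langle\sigma,h(xa)\rangle\big),\qquad V(x)=\sum_{i=1}^{|x|}h(x^i).\tag{4}$$
We will choose $h$ and $\tau$ so that $\max_\sigma\|P_\sigma-P\|_\beta\to0$.

Draw $X$ from $P_\sigma$ and run the simulator to obtain $Y$. By accuracy and maximal coupling, there is a sequence $Y'$ that has law $P_\sigma^n$ given $\sigma$ and satisfies
$$\Pr\{Y=Y'\}\ge1-\delta-o(1).\tag{5}$$
This is our only use of accuracy. The posterior of $\sigma$ given $(X,Y)$ is its posterior given $X$.

Let $\bar P=\mathbf E_\sigma P_\sigma$, and let $\hat\sigma(x)$ be the posterior mean of $\sigma$ after the source has emitted $x$. Then $\bar P(a|x)$ is given by (4) with $\hat\sigma(x)$ in place of $\sigma$. Hence
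$$D(\bar P^N\|P^N)\le\tau^2\,\mathbf E\sum_{i<N}\max_a\langle\hat\sigma(X^i),h(X^ia)\rangle^2 .\tag{6}$$
Whenever (6) vanishes, every event concerning $(X,Y)$ has the same probability under $P$ as under $\bar P$, up to $o(1)$.

*Proof of Theorem 2.* *Choice of contexts.* Let $q$ attain the minimum in (2), and take $\phi$ and $f$ from Lemma 2(b). Note that $\phi\ge f$, and put $\kappa^*=1/(\beta+\phi-f)$. Differentiation shows that $G'(q)$ has the sign of
$$\lambda(\beta-\psi(q))-\phi(1-\lambda+\lambda q)=(\lambda-\kappa^*\phi)/\kappa^*.$$
We claim that
$$\gamma=\kappa^*\beta-\max\{0,\lambda-\kappa^*\phi\}.\tag{7}$$
There are three cases.

- If $q_0<q<1$, then $\lambda=\kappa^*\phi$ and $G(q)=\beta\lambda/\phi=\kappa^*\beta$.
- If $q=1$, then $\lambda\le\kappa^*\phi$ and $\kappa^*\beta=1=G(1)$.
- If $q=q_0$, then $\lambda\ge\kappa^*\phi$ and $f=q(\beta+\phi)$. Both sides of (7) equal $1/(1-q)-\lambda$.

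Fix a small $\epsilon>0$. Let $k=\lfloor(1-\epsilon)\kappa^*\ell\rfloor$ and $\mathcal U=\mathcal W_k$, and set
$$M=nP(\mathcal U),\qquad b=\max\{1,N\max_{w\in\mathcal U}P(w)\},\qquad R=M/b .$$
By Lemma 2(b) and (7),
$$Me^{-\beta k}=n^{\epsilon+o(1)},\qquad R\ge n^{\gamma-O(\epsilon)}.$$
It suffices to prove a lower bound of order $R/\ell^{10}$, and then let $\epsilon\to0$ slowly.

*The perturbation.* Let $\tau=\ell^4/\sqrt M$ and
$$h_w(xa)=\mathbf 1\{x\text{ ends with }w\}\,\big(\mathbf 1\{a=0\}-P(0|x)\big).$$
Then $\|P_\sigma-P\|_\beta=O(\tau e^{\beta k/2})\to0$. Also, $P_\sigma(w|x)/P(w|x)\to1$ uniformly for $|w|=k$. At most one coordinate of $h$ is nonzero at each step, so the posterior of $\sigma$ is a product measure.

Put $B=2\ell^4b$, so that $\tau^2B=2\ell^{12}/R$. Call $x$ *regular* if $n_x(w)\le B$ for all $w\in\mathcal U$. By Lemma 1(c), both $X$ and $Y'$ are regular with overwhelming probability.

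*A true sample is correlated with $\sigma$.* Let $T_w$ be the number of $i<n$ for which $Y'^i$ ends with $w$, and let $T=\sum_wT_w$. Then $\mathbf ET\le CM$. By Markov's inequality, and by Chernoff's bound on disjoint windows, $M/(C\ell)\le T\le\ell M$ with high probability.

Given $\sigma$, write $V(Y')=Z+\Delta$, where $Z$ is the martingale part and $\Delta$ is the sum of the conditional means. Both $\mathbf E\|Z\|_2^2$ and $\mathbf E\langle\sigma,Z\rangle^2$ are at most $CM$. A visit to $w$ adds $\tau\sigma_wP(0|x)(1-P(0|x))$ to $\Delta_w$. Therefore, with high probability,
$$\|\Delta\|_2^2\le\tau^2BT=o(M),\qquad\langle\sigma,\Delta\rangle\ge\tau T/L^2\ge\ell^3\sqrt M/C .$$
So, with high probability, $\|V(Y')\|_2\le\ell\sqrt M$ and $\langle\sigma,V(Y')\rangle\ge2\ell^2\sqrt M$.

*The correlation must come from $X$.* Since the posterior is a product measure, Chebyshev's inequality gives $|\langle\sigma-\hat\sigma(X),V(Y)\rangle|\le\ell\|V(Y)\|_2$ with high probability. By (5), with probability at least $1-\delta-o(1)$ the pair $(X,Y)$ lies in
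$$E=\big\{(x,y):\ x\text{ regular},\ \|V(y)\|_2\le\ell\sqrt M,\ \langle\hat\sigma(x),V(y)\rangle\ge\ell^2\sqrt M\big\}.$$

We show that each section $E_y=\{x:(x,y)\in E\}$ is small. Under $\bar P$, the process $\hat\sigma(X^i)$ is a martingale. A visit to $w$ changes only coordinate $w$, and by Bayes' rule the change is
$$\frac{\tau h_w(1-\hat\sigma_w^2)}{1+\tau h_w\hat\sigma_w},$$
which is at most $2\tau$ in absolute value. By Hoeffding's lemma, for fixed $v$ and $t$,
$$\exp\Big(t\langle\hat\sigma(X^i),v\rangle-2t^2\tau^2\sum_wv_w^2\,n_{X^{i-1}}(w)\Big)$$
is a supermartingale. Optimizing over $t$ gives, for $z>0$,
$$\bar P\{X\text{ regular},\ \langle\hat\sigma(X),v\rangle\ge z\}\le\exp\Big(-\frac{z^2}{8\tau^2B\|v\|_2^2}\Big).$$
Consequently,
$$\bar P(E_y)\le e^{-A}\quad\text{for every }y,\qquad A=R/(16\ell^{10}).\tag{8}$$

*Passing to one source.* Let $\mathcal B=\{(\sigma,y):P_\sigma(E_y)>e^{-A/2}\}$. If $y$ is drawn from $P^n$ independently of $\sigma$, then $\mathcal B$ has probability at most $e^{-A/2}$, by (8) and Markov's inequality. The divergence of the law of $(\sigma,Y')$ from this product law is
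$$\mathbf E_\sigma D(P_\sigma^n\|P^n)\le C\tau^2M=C\ell^8.$$
By (1), $(\sigma,Y')\notin\mathcal B$ with high probability.

Hence, for some $\sigma$, the event $\{(X,Y)\in E,\ (\sigma,Y)\notin\mathcal B\}$ has probability at least $1-\delta-o(1)$ under $P_\sigma$. Under the product of the marginals of $X$ and $Y$, it has probability at most $e^{-A/2}$. By (1),
$$I_{P_\sigma}\ge(1-\delta-o(1))A/2-\log2 .$$

*The case $\lambda=1$.* Doob's inequality gives $\mathbf E\max_{i\le N}\hat\sigma_w(X^i)^2\le C\tau^2NP(w)$. Thus the right-hand side of (6) is at most
$$C\tau^4BNP(\mathcal U)+o(1)=C\ell^{20}\frac{N}{nR}+o(1)=o(1).$$
So $d(\bar P^N,P^N)\to0$, and under $P$ the event $E\cap\{P(x)\le2\bar P(x)\}$ has probability at least $1-\delta-o(1)$. By (8), its sections have $P$-probability at most $2e^{-A}$. Inequality (1) now gives the required bound on $I_P$. □

## V. The copying regime

Call $y$ an *$m$-collage* of $x$ if it is a concatenation of at most $m$ words, each of which is a substring of $x$ or a single symbol.

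*Theorem 3 (Copying):* Let $P\in\mathcal P_\beta$, $H>\lambda\beta$ and $\delta<1$. There is a $c>0$ with the following property. For every simulator that is $\delta$-accurate near $P$, there are sources $P_n$ with $\|P_n-P\|_\beta\to0$ such that:

(a) Under $P_n$, the output is an $n^{1-c}$-collage of $X$ with probability at least $1-\delta-o(1)$.

(b) $I_{P_n}\ge(1-\delta-o(1))Hn$.

If $\lambda=1$, one can take $P_n=P$.

The bound in Part (b) is attained by outputting $X^n$ with probability $1-\delta$ and a constant word otherwise. The pieces in Part (a) have average length at least $n^c$. By Lemma 1(a), an independent sample would typically share with $X$ only words of length $O(\log n)$.

The proof uses a perturbation for which $V(x)$ is essentially the vector of $k$-word counts of $x$. We show that $Y$ has about $n$ matches with $X$ of length $k$, and also about $n$ matches of length $k-1$. It follows that very few matches come to an end.

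*Proof of Theorem 3.* Choose $\lambda/H<\kappa_1<\kappa<1/\beta$. Choose $0<\epsilon<1/4$ with $\lambda+\epsilon<\kappa_1H$ and $2\epsilon<1-\kappa\beta$. Put
$$r=\lfloor\kappa_1\ell\rfloor,\qquad k=\lfloor\kappa\ell\rfloor,\qquad\tau=n^{-1/2+\epsilon},\qquad B=\ell^4 .$$
Call a word $u$ of length at least $r$ *marked* if $P(u^r)\le n^{-\lambda-\epsilon}$. By Lemma 2(a), for a small fixed $t>0$ the unmarked words of length $r$ have total probability at most
$$n^{(\lambda+\epsilon)t}Z_r(1+t)\le n^{-c}.\tag{9}$$
Call $x$ *sparse* if no marked word occurs in it more than $B$ times.

*The perturbation.* Let $\mathcal U$ be the set of marked words of length $k$. In (4), take
$$h_u(xa)=\sum_{t=r}^{k-1}\mathbf 1\{x\text{ ends with }u^t\}\Big[\mathbf 1\{a=u_{t+1}\}P(u_{t+2}^k|xa)-P(u_{t+1}^k|x)\Big],$$
where the empty word has probability one. Each bracket has mean zero under $P(\cdot|x)$, and $\|h(xa)\|_1\le2k$.

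If $x$ and $x'$ share a suffix $s$ of length at least $k$, the indicators agree, and Lemma 1(a) gives $\|h(xa)-h(x'a)\|_1\le Cke^{-\beta|s|/2}$. Hence $\|P_\sigma-P\|_\beta=O(\tau ke^{\beta k/2})\to0$. Again $P_\sigma(w|x)/P(w|x)\to1$ uniformly for $|w|\le k$. By Lemma 1(c), $X$ and $Y'$ are sparse with overwhelming probability.

Let $x$ be sparse, and consider an occurrence of $u^r$ in $x$ starting at position $i$. Its contributions to $V_u(x)$ are the successive differences of
$$\pi_t=\mathbf 1\{x_i^{i+t-1}=u^t\}\,P(u_{t+1}^k|x^{i+t-1}),\qquad t=r,\dots,k .$$
Here $\pi_k$ indicates an occurrence of $u$, and $\pi_r\le(1-1/L)^{k-r}\le n^{-c}$. The sum is cut short for at most $k$ starting positions, at the end of $x$. For each of these, the final values $\pi_t$ add up over $u$ to at most one. Thus
$$\sum_i|h_u(x^i)|\le kB,\qquad V_u(x)=n_x(u)+O(Bn^{-c})+e_u,\qquad\|e\|_1\le k.\tag{10}$$

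*The posterior.* Given a sparse $x$, the posterior of $\sigma$ is proportional to $e^{\Lambda(\sigma)}$, where
$$\Lambda(\sigma)=\sum_i\log\big(1+\tau\langle\sigma,h(x^i)\rangle\big).$$
On the solid cube $[-1,1]^{\mathcal U}$, (10) gives
$$\partial_u\Lambda=\tau V_u(x)+\tilde O(\tau^2),\qquad|\partial_u\partial_{u'}\Lambda|\le c_{uu'}:=2\tau^2\sum_i|h_u(x^i)h_{u'}(x^i)|.$$
The symmetric matrix $(c_{uu'})$ has row sums $\tilde O(\tau^2)=o(1)$.

Let $\mu_u$ be the posterior mean of $\sigma_u$ given all the other signs. It is the hyperbolic tangent of half the increment of $\Lambda$ from $\sigma_u=-1$ to $\sigma_u=1$. Therefore
$$\mu_u=\tau V_u(x)+\tilde O(\tau^2)=\tilde O(\tau),\tag{11}$$
and flipping $\sigma_{u'}$ changes $\mu_u$ by at most $2c_{uu'}$.

The variable $\xi_u=\sigma_u-\mu_u$ is orthogonal to every function of the other signs, and $\mathbf E\xi_u^2\le1$. For $u'\ne u$, comparing $\xi_{u'}$ with its value at $\sigma_u=1$ gives $|\mathbf E\xi_u\xi_{u'}|\le4c_{uu'}$. It follows that $\mathbf E\langle\xi,v\rangle^2\le2\|v\|_2^2$ for every $v$.

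Now suppose that $\|v\|_\infty\le B$ and $\|v\|_1\le\alpha n$. By (10), (11) and Chebyshev's inequality, with posterior probability $1-O(\ell^{-2})$,
$$\frac{\langle\sigma,v\rangle}\tau=\langle V(x),v\rangle+\tilde O\Big(\frac{\sqrt n}\tau+\tau n\Big)=\sum_{u\in\mathcal U}n_x(u)v_u+O(n^{1-c}).\tag{12}$$

*Counting matches.* For $t\in\{k-1,k\}$, let
$$\Pi_t(x,y)=\{(i,j):\ x_i^{i+t-1}=y_j^{j+t-1},\text{ and this word is marked}\}.$$
Define $v_u(y)=n_y(u^t)$. For sparse $y$, this vector meets the conditions of (12), and
$$\sum_un_x(u)v_u(y)=|\Pi_t(x,y)|+O(B).$$

Apply (12) twice. First condition on $(X,Y)$, and take $x=X$ and $v=v(Y)$. Then condition on $Y'$ alone, and take $x=Y'$ and $v=v(Y')$. When $Y=Y'$, the two left-hand sides coincide. So, on the event $\{Y=Y'\}$ and outside an event of probability $o(1)$,
$$|\Pi_t(X,Y)|=|\Pi_t(Y',Y')|+O(n^{1-c}).$$

By (9), with high probability $Y'$ has $O(n^{1-c})$ unmarked windows of length $r$. Hence $\Pi_t(Y',Y')$ contains $n-O(n^{1-c})$ pairs with $i=j$. By Lemma 1(a), the expected number of its pairs with $|i-j|\ge r$ is at most $Cn^{2-\lambda-\epsilon}$. By Lemma 1(d), the expected number with $0<|i-j|<r$ is at most $2nre^{-cr}$. Consequently, by (5), with probability at least $1-\delta-o(1)$,
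$$|\Pi_{k-1}(X,Y)|=n+O(n^{1-c}),\qquad|\Pi_k(X,Y)|=n+O(n^{1-c}).\tag{13}$$
On the same event we may assume that $Y=Y'$, that $Y$ has $O(n^{1-c})$ unmarked windows, and that $X$ is sparse. By Lemma 1(d), we may also assume that no word of length $\lceil\ell^2\rceil$ occurs twice in $X$.

*Assembling the collage.* Split $\Pi_{k-1}(X,Y)$ into maximal runs $(i,j),(i+1,j+1),\dots$. If a run ends at $(i,j)$, then either $(i,j)\notin\Pi_k(X,Y)$ or $Y_{j+1}^{j+r}$ is unmarked. Since $\Pi_k\subseteq\Pi_{k-1}$, (13) allows only $O(n^{1-c})$ pairs of the first kind. Sparsity allows only $O(Bn^{1-c})$ pairs of the second kind. There are thus $\tilde O(n^{1-c})$ runs.

Delete the last $\lceil\ell^2\rceil$ pairs of each run, or the whole run if it is shorter. At least $n-\tilde O(n^{1-c})$ pairs remain. Each of them starts a match of length $\lceil\ell^2\rceil$, so no two have the same $j$. The shortened runs therefore occupy disjoint intervals of $Y$. Each interval carries a substring of $X$, and together they miss only $\tilde O(n^{1-c})$ positions. After decreasing $c$, we conclude that $Y$ is an $n^{1-c}$-collage of $X$.

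*The mutual information.* Fix $\eta>0$. For a law $Q$ on $\mathcal A^n$, the set $\mathcal T(Q)=\{y:Q(y)>e^{-n(H-\eta)}\}$ has at most $e^{n(H-\eta)}$ elements. By Hölder's inequality and Lemma 2(a), for a small fixed $t>0$,
$$P^n(\mathcal T(Q))^{1+t}\le|\mathcal T(Q)|^t\,Z_n(1+t)$$
is exponentially small, uniformly in $Q$. Also $P_\sigma^n\le(1+2k\tau)^nP^n=e^{o(n)}P^n$. So, with high probability, $Y'$ lies in neither $\mathcal T(Q_{P_\sigma})$ nor $\mathcal T(Q_P)$.

It follows that for some $\sigma$, with probability at least $1-\delta-o(1)$ under $P_\sigma$, the output is an $n^{1-c}$-collage of $X$ and lies outside $\mathcal T(Q_{P_\sigma})$. This gives Part (a) with $P_n=P_\sigma$.

Each $x$ has only $\exp(O(n^{1-c}\ell))$ such collages. Under the product of the marginals of $X$ and $Y$, the same event therefore has probability at most $e^{-n(H-\eta)+o(n)}$. Part (b) follows from (1) on letting $\eta\to0$ slowly.

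Finally, let $\lambda=1$. Averaging (11) gives $\|\hat\sigma(x)\|_\infty=\tilde O(\tau)$ for sparse $x$. Thus (6) is $\tilde O(\tau^4N)+o(1)=o(1)$. The event that $Y$ is a collage of $X$ lying outside $\mathcal T(Q_P)$ therefore has probability at least $1-\delta-o(1)$ under $P$ itself, and both parts follow as before. □

Theorems 2 and 3 assume accuracy that is locally uniform. Double universality in [2] is a pointwise notion, so one might hope to escape the bounds by asking only for convergence at each fixed source. The next result rules this out.

*Corollary 1:* Let $N=n$, and suppose that a simulator satisfies $d(Q_P,P^n)\to0$ for each $P\in\mathcal P_\beta$.

(a) The Markov sources with $I_P\ge n^{\gamma(P)-o(1)}$ are dense in $\mathcal P_\beta$ in the metric $\sup_{a,x}|P(a|x)-P'(a|x)|$. Here $\gamma(P)>0$.

(b) If $\beta<\log\alpha$, then for every $\eta>0$ some Markov source has $\liminf_n I_P/n\ge\log\alpha-\eta$.

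*Proof.* Fix $\delta\in(0,1)$ and $L>\alpha$. The space $\mathcal P_{\beta,L}$ is complete in the stated metric. It is the union over $m$ of the closed sets
$$\{P:\ d(Q_P,P^n)\le\delta\text{ for all }n\ge m\}.$$
By Baire's theorem, every nonempty relatively open subset contains another one, $\mathcal O$, on which the simulator is $\delta$-accurate.

Take a source in $\mathcal O$. In its conditional probabilities, truncate the history to the last $k$ symbols, and then mix with the uniform law using a weight $t>0$. For large $k$ and small $t$, the result is a Markov source in $\mathcal O$ that belongs to $\mathcal P_{\beta,L'}$ for some $L'<L$. A small $\|\cdot\|_\beta$-ball around it lies in $\mathcal O$, so the simulator is $\delta$-accurate near it.

Since $\lambda=1<\lambda^*$, Theorem 2 gives Part (a). For Part (b), take $\delta$ small and $\mathcal O$ close to the uniform memoryless source, and apply Theorem 3. □

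Combining Corollary 1 with Theorem 1 gives a threshold for the whole class. With $N=n$, a consistent simulator whose per-symbol mutual information vanishes throughout $\mathcal P_\beta$ exists if $\beta>\log\alpha$, and does not exist if $\beta<\log\alpha$. Moreover, a simulator with logarithmic mutual information on all Markov sources is inconsistent on $\mathcal P_\beta$, however large $\beta$ is.

Two cases remain open. On the boundary $H=\lambda\beta$, Theorems 1 and 2 give the exponent $\gamma=1$ but do not determine the coefficient of $n$. Our proofs also use the positivity of the conditional probabilities, so sources with forbidden words are not covered.
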